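# Between Steps and Decisions: The Memory Needed to Transfer Interruptible Markov Options to New Subgoals

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of an option predicts where the option ends and what reward it collects. Sutton, Precup, and Singh (1998) showed that such a model can overpromise when a new subgoal involves states that the option passes through. They also showed that plans improve when options may be interrupted. Both observations call for knowledge of an option's interior, and in this paper we determine how much.

Consider a discounted MDP with $n$ states, values in $[0,1]$, and a set of Markov options. An agent stores a summary and is then given a subgoal on at most $f$ states. It must produce a Markov plan within $\epsilon$ of every strategy that starts at most $N$ options in expectation. We prove that the worst-case memory required is $fN/\epsilon^2$ bits per state–option pair, up to factors polylogarithmic in the problem size, the horizon, and $1/\epsilon$. The lower bound holds for every representation, provided that $\epsilon\le 1/250$, $N\ge3\log^2 n$, and $fN/\epsilon^2\le n$. The upper bound holds even though the competing strategies may interrupt at any step. It concerns storage only, and we do not give an efficient planner. Finally, we give an example in which one application of termination improvement raises the memory needed for all goals from nearly linear in $n$ to quadratic.

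## 1. Transfer to New Subgoals

A commuter may know a bus line only by where it ends and how long it takes. This is enough until she has an errand along the route, or a street is closed. Then she needs to know what the bus passes and where it would be wise to get off. She makes that choice at every stop, although she changes buses only once or twice. Must her knowledge grow with the number of stops, or only with the number of changes?

The same question arises in the theory of options. Sutton, Precup, and Singh (1998, Section 9) consider reusing option models for a new *subgoal*, a set of states at which behavior stops and receives a specified value. In their Figure 13, a subgoal state lies across an option's path, and the old model promises an outcome that can no longer occur. One remedy they suggest is to record the states through which each option passes. They leave open what an adequate record would cost. We ask three things of it:

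**Transferable** It is written before the subgoal is known, and must serve for every subgoal up to a given size.

**Suitable for Interruption** It must tell the agent when to abandon an option, as well as which option to begin.

**Compact** It should be much smaller than a complete one-step model.

Earlier work offers two general solutions. The first is to store a number for every pair of states, as in a one-step model, the successor representation (Dayan, 1993), or universal option models (Yao et al., 2014). The second is to store sampled transitions. Bounds for planning with a generative model (Azar, Munos, and Kappen, 2013; Agarwal, Kakade, and Yang, 2020; Li et al., 2020), with a union bound over subgoals on $f$ states, show that roughly $fH/\epsilon^2$ samples per state–action pair suffice, where $H$ is the horizon in primitive steps. These are the closest upper bounds we know, and neither benefits from options being long.

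Other work is related less directly. Spectral sparsifiers compress a single uncontrolled chain (Cohen et al., 2017). Richens et al. (2025) show that an agent competent at sequences of goals determines an approximate one-step model, and Harwood, Faustino, and Altair (2026) compute the information in one optimal policy. Penalties on switching between options have been studied by Mann, Mankowitz, and Mannor (2014) and by Harb et al. (2018), though not as a way of limiting memory.

## 2. Between Steps and Decisions

An interruptible option has two time scales. The agent may leave it on any of about $H$ steps, but may begin a new option only $N$ times, with $N$ far smaller than $H$. We call each beginning of an option a *decision*. Our main result is that, for Markov options, memory is governed by $N$. The horizon enters only through its logarithm.

The first part of the paper (Sections 4 and 5) proves lower bounds. Within the range of parameters stated there, any representation needs about $fN/\epsilon^2$ bits per state–option pair. For single goal states the bound is a constant times $N/\epsilon^2$, until that quantity reaches $n/\log n$.

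The second part (Sections 6–8) shows that the lower bound is attained up to logarithms. Storing sample executions does not achieve this. Executions are long, and a planner that chooses where to interrupt a stored execution can exploit its knowledge of how that execution continues. We proceed in three steps instead.

1. We split each option into short pieces by ranking its states at random. Random ranks are used similarly in graph sketches (Cohen, 1997).
2. We certify a plan against *all* rules of interruption by a few expectations per state. We start from the known representation of optimal stopping values as expected running maxima (Bank and El Karoui, 2004; Föllmer and Knispel, 2007). Used directly, it would incur a full estimation error at each decision. We confine it to windows whose lengths are set by the variance of the maximum itself, which gives the linear dependence on $N$.
3. We store only the corrections that a multiplicative-weights learner needs in order to get these expectations right. This way of compressing is borrowed from Aaronson (2005) and Hardt and Rothblum (2010).

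## 3. Framework

We consider an MDP with a set $\mathcal S$ of $n$ states, discount rate $\gamma<1$, and horizon $H=1/(1-\gamma)$. A *subgoal* is a function $g:\mathcal G\to[0,1]$ with $\mathcal G\subseteq\mathcal S$. Behavior stops on first reaching $\mathcal G$, and its value is the expected discounted reward plus the discounted subgoal value. Expected rewards $r^a_s$ lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. Any bounded problem takes this form after an affine change of units.

It is convenient to treat discounting as chance. After action $a$ in state $s$, the episode ends in an outcome $\top$ with probability $r_s^a$, ends in an outcome $\bot$ with probability $1-\gamma-r_s^a$, and otherwise makes its usual transition. The *payoff* is 1 at $\top$, 0 at $\bot$, and $g$ on $\mathcal G$. Value is then expected payoff.

We are given Markov options $o=\langle\mathcal I,\pi,\beta\rangle$, each with an input set, a policy, and a termination condition. As usual, we assume $\{s:\beta(s)<1\}\subseteq\mathcal I$. Every input set is nonempty, and every state has an available option. We write $m=\sum_o|\mathcal I_o|$ for the number of state–option pairs.

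A *strategy* selects options and may interrupt them after any step. It may randomize and use the whole history. It *makes at most $N$ decisions* from $s$ if the expected number of options it begins before the episode ends is at most $N$. A *plan* is a strategy given by a Markov policy over options together with, for each option, a set of states at which that option is interrupted. These are the strategies that termination improvement produces from Markov options.

A *representation* of length $B$ has two parts. An encoder maps the MDP and its options to a string of $B$ bits. A planner maps the string and a subgoal to a plan. Both are arbitrary functions, and both may depend on $\mathcal S$, $\gamma$, the input sets, and the parameters below.

We call the representation *$(f,N,\epsilon)$-adequate* if the following holds for every subgoal with $|\mathcal G|\le f$ and every state $s$: the value of the plan at $s$ is at least that of any strategy making at most $N$ decisions from $s$, minus $\epsilon$. Throughout, $f,N\ge1$, $0<\epsilon<1$, and $\log$ has base 2.

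## 4. A Lower Bound

In our example the agent repeatedly arrives at a junction and chooses between two actions. Each action gives a small chance of reaching the goal, and which is better depends on the goal. The differences are Fourier coefficients of the junction's transition probabilities, an encoding familiar from lower bounds for sketches. For larger subgoals we also use zero-valued subgoal states to close off all junctions but one. Failures in a binary tree are used in this way by Baswana, Choudhary, and Roditty (2016).

We need one standard inequality. If $M$ linear forms in independent uniform signs each have a coefficient vector of Euclidean norm at most $\nu$, then

$$E\{\text{maximum of the forms}\}\le \nu\sqrt{2\ln M}. \tag{1}$$

**Theorem 1 (Memory Lower Bound)** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon\le1/250$. Suppose there are $(f,N,\epsilon)$-adequate representations of length $B$ for the $n$-state MDPs with zero rewards and $H\le N$ whose options are their two primitive actions. Then:*

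1. *If $N\ge7\log n$, then $B\ge c_0\,n\min\{n/\log n,\ N/\epsilon^2\}$, even for $f=1$.*
2. *If $N\ge3\log^2n$, then $B\ge c_0\,n\min\{n/\log n,\ fN/(\epsilon^2\log^2n)\}$.*

**Proof:** Let $J$ be the largest power of two not exceeding $n/4$. We will choose integers $F\ge1$, $R\ge2\log n$, and $K=2^d\ge2$ with

$$FRK\le n/(8\log n). \tag{2}$$

For $x,y\in\{0,1\}^d$ put $\chi_y(x)=(-1)^{x\cdot y}$. For a function $w$ on $\{0,1\}^d$ put $\widehat w(y)=K^{-1}\sum_xw(x)\chi_y(x)$.

*The MDP.* There is a hub, there are $J$ junctions, and there are $FR$ blocks $b=(i,j)$ with $i\le F$ and $j\le R$. The hidden data are functions $w_{qb}:\{0,1\}^d\to[-1,1]$, one for each junction $q$ and block $b$. The actions are $\pm1$.

- From the hub the agent reaches a junction in $\ell$ steps. For part 1, $\ell=1$ and the junction is uniformly random. For part 2, $\ell=\log J$ and the agent steers down a binary tree whose leaves are the junctions.
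- At junction $q$, action $a$ leads to a *door* $(b,x,e)$. Here $b$ and $x$ are independent and uniform, and $e\in\{\pm1\}$ has conditional mean $a\,w_{qb}(x)$.
- At a door, one action returns to the hub and the other leads to the state $(b,0,x,e)$.
- At $(b,t-1,x,e)$, for $1\le t\le d$, the action chooses a bit $y_t$. The counter advances to $t$, the sign is multiplied by $(-1)^{x_ty_t}$, and $x_t$ is replaced by $y_t$. States with counter $d$ are absorbing.

Thus the absorbing states behind the door $(b,x,e)$ are exactly $(b,d,y,e\chi_y(x))$ for $y\in\{0,1\}^d$. There are at most $2J+2FRK(d+2)\le n$ states, and we add isolated states to make $n$.

Choose $\gamma$ so that $\gamma^{\ell+2}=\Gamma$, where $\Gamma=1-1/R$. Then $H\le(\ell+2)R$. We require

$$(\ell+2)R\le N, \tag{3}$$

so every strategy makes at most $N$ decisions.

*The subgoals.* For each $i\le F$ choose a block $b_i=(i,j_i)$, a string $y^i$, and a sign $e_i$, and give value 1 to $(b_i,d,y^i,e_i)$. For part 2, also choose a junction $q^*$ and give value 0 to the $\ell$ siblings of the tree path to $q^*$.

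Call a door *winning* if a state of value 1 lies behind it. Action $a$ at $q$ leads to a winning door with probability

$$\frac{1+az_q}{2R},\qquad\text{where}\quad z_q=\frac1F\sum_{i=1}^Fe_i\,\widehat w_{qb_i}(y^i).$$

Let $a_q\in[-1,1]$ be a plan's mean action at $q$. Let $\bar z$ and $z^*$ be the averages of $a_qz_q$ and of $|z_q|$. These averages are over all junctions in part 1, and over $q^*$ alone in part 2.

The plan's value $V$ at the hub is at most $\gamma^d$. With $\alpha=(1+\bar z)/(2R)$, it therefore satisfies $V\le\Gamma(\alpha\gamma^d+(1-\alpha)V)$. Hence

$$V\le\gamma^d\,\Psi(\bar z),\qquad\text{where}\quad\Psi(z)=\frac{\Gamma(1+z)}{2+\Gamma(1+z)}. \tag{4}$$

The value $\gamma^d\Psi(z^*)$ is attained by taking the sign of $z_q$ at each junction and entering only winning doors. Also $\Psi'\ge1/16$ on $[-1,1]$, and $\gamma^d\ge1-d/R\ge1/2$. Adequacy therefore implies

$$z^*-\bar z\le32\epsilon. \tag{5}$$

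*Part 1.* Take $F=1$ and $e_1=1$, and require $K\le(160\epsilon)^{-2}$. Let all the $w_{qb}(x)$ be independent uniform signs. Each stored string determines mean actions $a_{qby}$, one for each junction $q$ and goal $(b,y)$.

For a fixed string, the average of $a_{qby}\widehat w_{qb}(y)$ over $q,b,y$ is a linear form in the signs. By Parseval's identity its coefficient vector has norm at most $1/(K\sqrt{JR})$. Khintchine's inequality (Szarek, 1976) gives $E|\widehat w_{qb}(y)|\ge1/\sqrt{2K}$. Averaging (5) over goals, taking expectations, and applying (1) to the $2^B$ strings, we get

$$\frac{\sqrt{2B\ln2}}{K\sqrt{JR}}\ \ge\ \frac1{\sqrt{2K}}-32\epsilon\ \ge\ \frac1{2\sqrt K}.$$

Thus $B\ge JRK/6$.

*Part 2.* If $f<2\log n$, the claim follows from part 1. Otherwise require $F\le f/2$, so that our subgoals have at most $f$ states. Also require $\theta>64\epsilon$, where $\theta=(2K\ln(4K))^{-1/2}$.

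By Hoeffding's inequality and a union bound over $x$, at least half of the $2^K$ functions $\theta\sum_y\pm\chi_y$ take values in $[-1,1]$. Regard an $R$-tuple of such functions as a letter. There are $A\ge2^{(K-1)R}$ letters, and the data of a junction form a word of $F$ letters.

At most $2^FA^{3F/4}$ words lie within Hamming distance $3F/4$ of a given word. Greedy selection thus gives at least $(A^{1/4}/2)^F\ge2^{FRK/16}$ words, any two of which differ in more than $3F/4$ letters. Assign one of these words to each junction, in all possible ways.

Two such MDPs differ at some junction $q^*$. For each letter $i$ in which they differ, choose $b_i,y^i,e_i$ so that $e_i\widehat w_{q^*b_i}(y^i)$ is $\theta$ in the first MDP and $-\theta$ in the second. Make the other choices arbitrarily. Then $z_{q^*}\ge\theta/2$ in the first MDP and $z_{q^*}\le-\theta/2$ in the second. Whatever $a_{q^*}$ is, $z^*-\bar z\ge\theta/2>32\epsilon$ in one of them. By (5) they must have different strings, so $B\ge JFRK/16$.

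*The parameters.* The choice $F=1$, $R=\lceil2\log n\rceil$, $K=2$ meets all requirements. Double the parameters one at a time, keeping $F=1$ in part 1, until every further doubling would violate a requirement. If (2) prevents a doubling, then $FRK>n/(16\log n)$. Otherwise each parameter is within a factor of two of its own limit. In part 1 this gives $RK=\Omega(N/\epsilon^2)$. In part 2 it gives $F=\Omega(f)$, $R=\Omega(N/\log n)$, and $K=\Omega(1/(\epsilon^2\log n))$. Since $J>n/8$, both bounds follow. $\diamond$

Part 1 uses single goals, the case in which Sutton, Precup, and Singh expected transfer to be safe. Even in that case, the memory needed per state grows in proportion to the number of decisions.

## 5. The Cost of Termination Improvement

Termination improvement starts from a policy $\mu$ over options and interrupts option $o$ wherever $Q^\mu(s,o)<V^\mu(s)$. Once these values are known for a task, it takes little computation. Across tasks it can require a great deal of memory, because it may act on many small differences in value.

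**Theorem 2 (Memory for Termination Improvement)** *For $n=4k$ with $k\ge2$, there is a family of $n$-state MDPs with zero rewards, $H\le n/2$, and two nonterminating Markov options, with the following property. Suppose that for every single goal state of value 1, a representation yields a plan within $1/32$, at every state, of the termination improvement of the optimal uninterrupted policy over options. Then its length is at least $k^2/6-k$.*

**Proof:** There are junctions $(q,e)$ and targets $(j,e)$, with $q,j\le k$ and $e=\pm1$. Every target leads to a uniformly random junction. At junction $(q,e)$, action $a=\pm1$ leads to target $(j,aew_{qj})$, where $j$ is uniform and $w$ is a hidden matrix of signs. Each option always takes one fixed action. Let $\gamma^2=\Gamma=1-1/k$, and define $\Psi$ as in (4).

Fix the goal $(j,+1)$. Because $e$ is uniform, both options have value $\Psi(0)<1$ from every other target. So at junction $(q,e)$ the option with $a=ew_{qj}$ is strictly better. Termination improvement takes this action at every junction, and has value $\Psi(1)$ from every target other than the goal.

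Now take any plan. Let $a^o_{qe}$ be its mean action at $(q,e)$ when it arrives there executing $o$, and let $z_j^o$ be the average of $a^o_{qe}ew_{qj}$ over junctions. As in (4), its value from a target other than the goal is at most $\Psi(\max_oz^o_j)$. Since $\Psi'\ge1/16$, the hypothesis forces $\max_oz^o_j\ge1/2$ for every $j$.

Let $w$ be uniformly random. For a fixed string and a fixed choice of $o$ for each $j$, the average of $z_j^o$ over $j$ is a linear form of norm at most $1/k$. There are at most $2^{B+k}$ such forms. By (1), $\sqrt{2(B+k)\ln2}\ge k/2$, which gives the claim. $\diamond$

Without interruption, a strategy in this example makes one decision. Theorem 3 below shows that $n\,\mathrm{polylog}\,n$ bits then suffice for any fixed accuracy. The same is true with any fixed number of interruptions, wherever they occur.

## 6. Splitting Options into Pieces

We turn now to the upper bound. Fix an option, and ignore the subgoal for the moment. A *run* from $s\in\mathcal I$ is a Markov chain $X_0=s,X_1,\ldots,X_T$. It moves among the *live* states $\mathcal I$ until it reaches an *exit*. The exits are $\top$, $\bot$, and a symbol $\bar x$ for each $x\in\mathcal S$, meaning that the option terminated at $x$. Note that $\Pr\{T\ge t\}\le\gamma^{t-1}$. We attach to each time $t\ge1$ an independent *mark* $u_t$, uniform on $(0,1)$.

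Give $\mathcal I$ a linear order. The *piece* from $y$ is the run from $y$ up to the first exit or live state above $y$. Every run is a succession of pieces, each starting where the last ended.

The *list* of a piece consists, in time order, of those pairs $(X_t,u_t)$, $t\ge1$, whose mark is smaller than every earlier mark on the same symbol in that piece. In particular it contains all first visits and the last step. Let $P_y$ be the distribution of the list from $y$.

We compare $P_y$ with a distribution $\hat P^0_y$ that depends only on the order. It chooses a length $k\ge1$ with probability $2^{-k}$. It draws $k-1$ symbols uniformly from the live states not above $y$, and a last symbol uniformly from the exits and the live states above $y$. The marks are uniform, and all draws are independent.

Put $\Lambda=\log(2mH/\epsilon)$ and $D=\log(3n(n+1))$.

**Lemma 1 (Short Pieces)** *There is an order such that the expected number of pieces in a run is at most $D$ from every state, and*

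$$\sum_{y\in\mathcal I}\mathrm{KL}(P_y\,\|\,\hat P_y^0)=O(|\mathcal I|\Lambda^3).$$

**Proof:** Choose the order uniformly at random. Fix a run, and let $y_1,\ldots,y_k$ be its distinct live states in order of first visit. A piece starts at $y_i$ exactly when $y_i$ is the highest of $y_1,\ldots,y_i$. These events are independent, with probabilities $1/i$. So the expectation of $2^{\text{number of pieces}}$ is $\prod_{i\le k}(1+1/i)\le n+1$.

The state $y_i$ occurs before the end of the first piece only if $y_1$ is the highest of $y_1,\ldots,y_i$. This also has probability $1/i$. So the number $W$ of distinct symbols in the first piece has expectation at most $2+\ln n$.

Average both quantities over runs and sum them over starting states. By Markov's inequality, some order makes both sums at most three times these bounds. Fix that order. Jensen's inequality gives the first claim, and we also have $\sum_yE_yW\le3|\mathcal I|(2+\ln n)$.

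A symbol visited $j$ times contributes at most $1+\ln j$ entries to the list, in expectation over the marks. We have $W\le n+1$, $ET\le H$, and

$$\ln T\le\ln((n+1)H)+\frac{T}{(n+1)H}.$$

So the expected length of the list from $y$ is at most $(1+\ln((n+1)H))E_yW+1$. The expected lengths sum to $O(|\mathcal I|\Lambda^2)$.

Finally, fix a sequence of $k$ symbols and a measurable set $\mathcal U\subseteq(0,1)^k$. The marks are independent of the run. Hence the probability that the list has these symbols and has its marks in $\mathcal U$ is at most

$$\sum_{1\le t_1<\cdots<t_k}\gamma^{t_k-1}\,\mathrm{vol}(\mathcal U)\le H^k\,\mathrm{vol}(\mathcal U).$$

Thus $P_y$ has density at most $H^k$ on lists of length $k$. On the lists that can occur, $\hat P^0_y$ has density at least $(4n+4)^{-k}$. The divergence is therefore at most $\ln((4n+4)H)$ times the expected length. $\diamond$

Fix such an order for each option. A *list model* assigns to each option and each of its live states $y$ a distribution $\hat P_y$ with a positive density relative to $\hat P_y^0$. It generates a run by drawing one list after another, each from the last symbol of the previous list. An exit is reached within $n$ lists. We write $\hat E$ for expectation under a list model and $E$ for true expectation.

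## 7. Planning with Windows

A list model need not describe any Markov chain, so we cannot plan with it by the ordinary Bellman equations. We use a different system of equations. Fix a subgoal, and set

$$\lambda=\epsilon/325,\qquad p=1/N,\qquad\eta=152\lambda p.$$

For each pair $(s,o)$ with $s\in\mathcal I_o\setminus\mathcal G$ there are three unknowns in $[0,1]$: a value $Z(s,o)$, a level $L(s,o)$, and a cutting probability $c(s,o)$. For $s\notin\mathcal G$, the value of making a new decision is

$$U(s)=\max\{0,\ \max_oZ(s,o)-\eta\},$$

so that $\eta$ acts as a charge for each decision. Put $U=g$ on $\mathcal G$, $U(\top)=1$, $U(\bot)=0$, and $U(\bar x)=U(x)$. Call a symbol *final* if it is an exit or lies in $\mathcal G$, and put $Z=U$ on final symbols. We omit $o$ when it is fixed.

In a run from a state that is not final, let $\sigma$ be the first time $t\ge1$ at which $X_t$ is final or $u_t<c(X_t)$. The run up to $\sigma$ is a *window*, and its *score* is

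$$Y=\max\{L(X_0),\ldots,L(X_{\sigma-1}),\ Z(X_\sigma)\}.$$

The score can be read from the lists. Step $\sigma$ is either a first visit to a final symbol or carries a smaller mark than all earlier visits to its state, so it is listed. Every state visited at times $1,\ldots,\sigma-1$ is listed before it. Applying the definition of $Y$ to the concatenated lists therefore gives the same number. This also defines $Y$ under a list model.

Write $\hat v(s)=\hat E_s(Y-Z(s))^2$. A *solution* is a choice of the unknowns such that, for every pair,

$$Z(s)=\hat E_sY, \tag{6}$$

$$Z(s)\ge U(s),\quad\text{with equality if }L(s)>0, \tag{7}$$

$$\hat v(s)\ge p\ \text{ if }c(s)>0,\qquad\hat v(s)\le p\ \text{ if }c(s)<1. \tag{8}$$

Its plan chooses an option maximizing $Z(s,o)$, and interrupts $o$ at the states where $L(s,o)>0$. The cuts play no part in executing the plan. Their purpose, expressed in (8), is to ensure that a window starting at a cut has variance at least $p$, while the unfinished part of an interrupted window has variance at most $p$.

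**Lemma 2 (Existence)** *Every list model has a solution for every subgoal.*

**Proof:** Let $[\cdot]$ denote clipping to $[0,1]$, and consider the map

$$(Z,L,c)\mapsto\big(\hat EY,\ [L+U-Z],\ [c+\hat v-p]\big).$$

At any given point, with probability one no mark equals its cutting probability. So the map is continuous, by bounded convergence, and Brouwer's theorem gives a fixed point. Equations (6) and (8) are immediate. If $L(s)>0$ then $Z(s)\le U(s)$, and if $L(s)<1$ then $Z(s)\ge U(s)$. If $L(s)=1$ then $Y=1$, so again $Z(s)\ge U(s)$. This proves (7). $\diamond$

Call a solution *accurate* if, for every pair $(s,o)$ and each of the four functions $\phi(z)=\pm\lambda(z-Z(s))$ and $\phi(z)=\pm(z-Z(s))^2$,

$$E_s\,\phi(Y)\le\ln\hat E_s\,e^{\phi(Y)}+\lambda^2p. \tag{9}$$

These conditions refer to no competing strategy. Nevertheless, they bound all of them.

**Lemma 3 (Value Achievement and Near-Optimality)** *If a solution is accurate, then from every state $s$:*

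1. *Its plan has value at least $U(s)-48\lambda$.*
2. *Every strategy making at most $N$ decisions has value at most $U(s)+276\lambda$.*

**Proof:** Let $v(s)=E_s(Y-Z(s))^2$. We have $e^x\le1+x+x^2$ on $[-1,1]$, and $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. With (6) and (9), these give

$$|E_sY-Z(s)|\le\lambda(\hat v(s)+p),\qquad v(s)\le2\hat v(s)+\lambda^2p,\qquad\hat v(s)\le2v(s)+2\lambda^2p. \tag{10}$$

Consider a true run that is left at a stopping time $\tau\ge1$, no later than its first final symbol. We include the marks and any randomization by the strategy in the history. Divide the run into consecutive windows, starting a new one at each cut before $\tau$.

*One window.* Condition on the history at the start $y$ of a window, and count time from there. Put

$$\rho=\min(\tau,\sigma),\qquad\Delta=Z(X_\rho)-Z(y),\qquad\alpha=\Pr\{\tau<\sigma\}.$$

Define

$$Y'=\max\{L(X_\rho),\ldots,L(X_{\sigma-1}),\ Z(X_\sigma)\},$$

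which is just $Z(X_\sigma)$ when $\rho=\sigma$. Then $0\le Y-Y'\le1$. Let $\delta=E(Y-Y')$.

If $\tau<\sigma$, no cut occurred at time $\tau$. So $c(X_\tau)<1$, and $\hat v(X_\tau)\le p$ by (8). On this event, the strong Markov property says that $Y'$ is distributed as the score of a window from $X_\tau$. The first two inequalities of (10) then give

$$|E(Y'-Z(X_\rho))|\le2\lambda p\alpha,\qquad E(Y'-Z(X_\rho))^2\le3p\alpha.$$

Now use the decomposition

$$Y-Z(y)=(Y-Y')+(Y'-Z(X_\rho))+\Delta.$$

Taking first and second moments, we get

$$|E\Delta+\delta|\le\lambda(\hat v(y)+p)+2\lambda p\alpha,\qquad v(y)\le3(\delta+3p\alpha+E\Delta^2).$$

Suppose $\hat v(y)\ge p$. Then $2\lambda^2p\le\hat v(y)/2$, so the last inequality of (10) gives $\hat v(y)\le4v(y)$. Hence

$$\hat v(y)+p\le8v(y)\le24(\delta+3p\alpha+E\Delta^2).$$

Otherwise $\hat v(y)+p\le2p$. By (8), this second case can occur only in the first window of the run. In both cases,

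$$|E\Delta+\delta|\le24\lambda\delta+24\lambda E\Delta^2+\xi, \tag{11}$$

where $\xi=74\lambda p\alpha$, plus $2\lambda p$ if the window is the first.

*One run.* The event $\tau<\sigma$ occurs in at most one window. So the expected sum of $\xi$ over the run is at most $76\lambda p$.

Let $A_\pm(z)=z\pm48\lambda z^2$. Since $\lambda\le1/96$, we have $0\le A_-'\le1\le A_+'\le2$ on $[0,1]$. Moreover,

$$A_\pm(Z(X_\rho))-A_\pm(Z(y))=A_\pm'(Z(y))\,\Delta\pm48\lambda\Delta^2.$$

Because $\delta\ge0$, (11) gives $E\Delta\le24\lambda E\Delta^2+\xi$. Thus $A_-(Z)$ rises by at most $\xi$ in expectation over a window. The expected number of windows is at most $H$, so we may sum over them. For a run from $s$ and any $\tau$, we get

$$E\,A_-(Z(X_\tau))\le A_-(Z(s))+76\lambda p. \tag{12}$$

Suppose in addition that $L(X_t)=0$ for all $t<\tau$. Then $Y=Y'$ in every window, so $\delta=0$, and (11) gives $E\Delta\ge-24\lambda E\Delta^2-\xi$. Thus $A_+(Z)$ falls by at most $2\xi$ in expectation over a window, and

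$$E\,A_+(Z(X_\tau))\ge A_+(Z(s))-\eta. \tag{13}$$

*A whole episode.* Suppose the plan begins option $o$ at a state $s$ with $U(s)>0$. Then $Z(s,o)=U(s)+\eta$, so $L(s,o)=0$ by (7). The plan leaves the option at the first symbol that is final or has positive level, and there $Z=U$. So (13) applies, and since $A_+'\ge1$ it gives

$$E\,A_+(U(X_\tau))\ge A_+(U(s)).$$

This inequality is trivial when $U(s)=0$. Hence $A_+(U)$, observed at the plan's decisions and at the end of the episode, is a bounded submartingale. At the end, $U$ is the payoff. Since $z\le A_+(z)\le z+48\lambda$, part 1 follows.

For any strategy, we have $Z(s,o)\le U(s)+\eta$ when an option begins and $U\le Z$ when it is left. By (12), each decision raises $A_-(U)$ by at most $\eta+76\lambda p=228\lambda/N$ in expectation. The total expected rise is at most $228\lambda$. Since $z-48\lambda\le A_-(z)\le z$, part 2 follows. $\diamond$

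## 8. Correcting the Model

It remains to find a list model with a short description whose solutions are accurate. The planner can reconstruct each score $Y$ from its current model and the subgoal. So the encoder can identify a failure of (9) by naming the subgoal and a few states. Each failure then leads to a measurable improvement of the model.

**Theorem 3 (Memory Upper Bound)** *For finite discounted MDPs and Markov options as in Section 3, there is an $(f,N,\epsilon)$-adequate representation of length*

$$O\!\left(m\,\frac{fN}{\epsilon^2}\,\log^5\frac{2mH}{\epsilon}\right).$$

*Its planner, which need not be efficient, also returns a promised value $\hat V(s)$ for each state. The plan achieves at least $\hat V(s)$, and no strategy making at most $N$ decisions from $s$ achieves more than $\hat V(s)+\epsilon$.*

**Proof:** First consider only subgoals on at most $f$ states whose values are multiples of $\lambda$. Each can be named in $O(f\Lambda)$ bits. Fix a rule that selects one solution for each list model and subgoal, as Lemma 2 permits.

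The encoder writes down the orders from Lemma 1, using $O(m\Lambda)$ bits. It starts with the model $\hat P^0$ and tracks

$$\Phi=\sum_o\sum_{y\in\mathcal I_o}\mathrm{KL}(P_y\,\|\,\hat P_y).$$

This quantity is nonnegative, and initially it is $O(m\Lambda^3)$.

Suppose the selected solution for some subgoal violates (9), at a pair $(s,o)$ and a function $\phi$. Let $y\in\mathcal I_o\setminus\mathcal G$, and let $h$ be zero or one of the levels $L(x,o)$. Define

$$\psi(y,h)=\ln\hat E_y\,e^{\phi(\max\{h,Y\})}.$$

For a list $\omega$ from $y$, define $\zeta_{y,h}(\omega)$ as follows.

- If the window ends within $\omega$, including at its last entry, then $\zeta_{y,h}(\omega)=\phi(\max\{h,Y\})$.
- Otherwise $\zeta_{y,h}(\omega)=\psi(y',h')$. Here $y'$ is the last symbol of $\omega$, and $h'$ is the largest of $h$, $L(y)$, and the levels of the other symbols of $\omega$.

Conditioning on the first list shows that $\psi(y,h)=\ln\int e^{\zeta_{y,h}}\,d\hat P_y$. Put

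$$\mathrm{gap}(y,h)=\int\zeta_{y,h}\,dP_y-\psi(y,h).$$

Follow a true run from $s$. For each piece begun before the window ends, let $y_i$ be its starting state and $h_i$ the largest earlier level, with $h_1=0$. Telescoping gives

$$E_s\,\phi(Y)-\psi(s,0)=E_s\sum_i\mathrm{gap}(y_i,h_i).$$

The left side exceeds $\lambda^2p$, and the expected number of terms is at most $D$. So $\mathrm{gap}(y,h)>\lambda^2p/D$ for some $y$ and $h$.

Multiply the density of this one distribution $\hat P_y$ by $e^{\zeta_{y,h}-\psi(y,h)}$. The result is again a list model, and $\Phi$ falls by exactly $\mathrm{gap}(y,h)$. The encoder records the subgoal, the pair $(s,o)$, the choice of $\phi$, the state $y$, and an index for $h$. This takes $O(f\Lambda)$ bits. From this record and the current model, the planner can repeat the correction without knowing $P$.

After $O(m\Lambda^3D/(\lambda^2p))=O(m\Lambda^4N/\epsilon^2)$ corrections, no violation can remain. The total length is then as claimed, and every selected solution of the final model is accurate.

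Given an arbitrary subgoal on at most $f$ states, the planner rounds its values down to multiples of $\lambda$. It returns the plan of the selected solution, together with $\hat V=U-48\lambda$. Undoing the rounding raises every value by between $0$ and $\lambda$. By Lemma 3, the plan achieves at least $\hat V(s)$, and every strategy making at most $N$ decisions achieves at most $U(s)+277\lambda=\hat V(s)+\epsilon$. $\diamond$

As an illustration, consider a building with a bounded number of options available in each state, in which good behavior takes a bounded number of decisions. A new subgoal may place goals and obstacles at any $f$ states, including states in the middle of an option's path. For fixed accuracy, Theorem 3 needs only $f$ times a polylogarithmic number of bits per state, however many successors each action has. The failure in Figure 13 of Sutton, Precup, and Singh cannot occur, because every promised value is achieved.

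## 9. Conclusion

Theorems 1 and 3 determine how far the models of Markov options can be compressed while still supporting new subgoals and interruption. Suppose $\epsilon\le1/250$, $N\ge3\log^2n$, and $fN/\epsilon^2\le n$. Then among MDPs with horizon at most $H$, for any $H\ge N$, the worst-case cost is $fN/\epsilon^2$ bits per state–option pair, up to polylogarithmic factors. Compared with the bound for sampled one-step models, the number of steps is replaced by the number of decisions. An agent may reconsider its option on every step, and the memory it needs depends essentially on how often switching is worthwhile.

Several questions remain open. Our encoder knows the MDP and searches over subgoals, and our planner finds a Brouwer fixed point. We do not know whether the same length can be reached efficiently, or by intra-option learning from experience. The upper bound uses the Markov property of the options in Sections 6 and 7, and does not cover semi-Markov options. The lower bounds concern plans, and do not address agents that go on learning while they pursue the subgoal.

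## References

Aaronson, S. (2005). Limitations of quantum advice and one-way communication. *Theory of Computing 1*:1–28.

Agarwal, A., Kakade, S., Yang, L.F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *Proceedings of the 33rd Conference on Learning Theory*, pp. 67–83.

Azar, M.G., Munos, R., Kappen, H.J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning 91*:325–349.

Bank, P., El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability 32*:1030–1067.

Baswana, S., Choudhary, K., Roditty, L. (2016). Fault tolerant subgraph for single source reachability: Generic and optimal. *Proceedings of the 48th ACM Symposium on Theory of Computing*.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences 55*:441–453.

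Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Computation 5*:613–624.

Föllmer, H., Knispel, T. (2007). Potentials of a Markov process are expected suprema. *ESAIM: Probability and Statistics 11*:89–101.

Harb, J., Bacon, P.-L., Klissarov, M., Precup, D. (2018). When waiting is not an option: Learning options with a deliberation cost. *Proceedings of AAAI-18*.

Hardt, M., Rothblum, G.N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*.

Harwood, A., Faustino, J., Altair, A. (2026). Calculating mutual information between a reward maximizer and its environment. arXiv:2602.12963.

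Li, G., Wei, Y., Chi, Y., Gu, Y., Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Advances in Neural Information Processing Systems 33*.

Mann, T.A., Mankowitz, D.J., Mannor, S. (2014). Time-regularized interrupting options. *Proceedings of the 31st International Conference on Machine Learning*.

Richens, J., Abel, D., Bellot, A., Everitt, T. (2025). General agents contain world models. *Proceedings of the 42nd International Conference on Machine Learning*. arXiv:2506.01622.

Sutton, R.S., Precup, D., Singh, S. (1998). Between MDPs and semi-MDPs: Learning, planning, and representing knowledge at multiple temporal scales. Technical Report 98-74, Department of Computer Science, University of Massachusetts, Amherst.

Szarek, S.J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica 58*:197–208.

Yao, H., Szepesvári, C., Sutton, R.S., Modayil, J., Bhatnagar, S. (2014). Universal option models. *Advances in Neural Information Processing Systems 27*.
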